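# Follow the Perturbed Leader for Linear Contextual Bandits: First- and Second-Order Regret in Linear Time without a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei (2026) showed that Follow-the-Perturbed-Leader (FTPL) has $\widetilde O(d^{5/4}\sqrt T)$ regret in adversarial linear bandits with a fixed action set. The number of calls to a linear optimization oracle grows as $T^{3/2}$. We give an FTPL algorithm with regret $\widetilde O(d\sqrt{Q_T}+d^{5/2})$, where $Q_T\le T$ is the squared error of the best linear fit to the observed rewards. It makes at most $6T$ oracle calls and uses $\widetilde O(d^2T)$ arithmetic operations. The bound yields worst-case, small-loss and variance guarantees whose leading terms are optimal up to logarithmic factors.

Against an oblivious adversary, the same guarantees hold when each round's action set is drawn from an unknown distribution that the learner cannot simulate. The algorithm moves the leader only $\widetilde O(d)$ times. In between, it chooses adaptively between two perturbed leaders, and the gain from this choice cancels the stability term.

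## 1 Introduction

An adversarial linear bandit learner repeatedly picks a vector $a_t\in\mathbb R^d$ and observes one reward, whose mean $\langle a_t,\theta_t\rangle$ is set by an adversary. In the contextual version, the set of available vectors is redrawn in every round. These sets are often exponentially large, so we access them only through linear optimization.

For a fixed set, the minimax regret is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2008). Ito et al. (2020) used log-concave sampling to replace $T$ by the loss $L^\star$ of the best action, or by the variance of the reward vectors. Such bounds are called first-order and second-order.

Wei (2026) proved the first $\sqrt T$ bound for the much simpler FTPL method on general sets. That bound is $\widetilde O(d^{5/4}\sqrt T)$ with the oracle alone, and $\widetilde O(d\sqrt T)$ given an optimal design. Among its open problems, the paper asks for running time linear in $T$, for first- and second-order bounds, and for an extension to contextual bandits.

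In the contextual problem, much depends on whether a *simulator* supplies free samples of action sets. With one, van Erven et al. (2025) obtain $\widetilde O(d\sqrt{L^\star})$ regret. Without one, their bound for general sets is $\widetilde O(d^2\sqrt T)$. The $\widetilde O(d\sqrt T)$ algorithm of Liu et al. (2023) takes exponential time.

We answer these three questions of Wei with one algorithm, which needs no simulator.

**Table 1.** Comparison with earlier work, omitting logarithmic factors.

| Method | Action sets | Simulator | Regret | Oracle calls |
|---|---|---|---|---|
| Ito et al. (2020) | fixed | – | $d\sqrt{L^\star}$ and second-order | $\mathrm{poly}(d,T)$ |
| Wei (2026) | fixed | – | $d^{5/4}\sqrt T$ | $d^2+d^{3/4}T^{3/2}$ |
| Liu et al. (2023) | i.i.d. | no | $d\sqrt T$ | (time $T^{\Omega(d)}$) |
| van Erven et al. (2025) | i.i.d. | no | $\min\{d^2\sqrt T,\sqrt{d^3T\log\lvert\mathcal A\rvert}\}$ | $\mathrm{poly}(d,T)$ |
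| van Erven et al. (2025) | i.i.d. | yes | $d\sqrt{L^\star}$ | $\mathrm{poly}(d,T)$ |
| **This paper** | i.i.d. | no | $d\sqrt{Q_T}+d^{5/2}$ | $6T$ |

**Theorem 1 (Main result, informal).** *Suppose the action set is fixed and the adversary is adaptive, or the action sets are i.i.d. and the adversary is oblivious. An FTPL algorithm with at most $6T$ oracle calls has regret $\widetilde O(d\sqrt{Q_T}+d^{5/2})$ against every policy. For nonnegative losses, its regret is $\widetilde O(d\sqrt{L^\star}+d^{5/2})$. Given an optimal design for a fixed set, the additive term is $d^2$. The formal statement is Theorem 10.*

Both regret rates of Wei (2026) follow for every $d$ and $T$ (Corollary 11). The term $d\sqrt{Q_T}$ cannot be improved, since the lower-bound instance of Dani et al. (2008) can be padded with zero-reward rounds. To our knowledge, first- and second-order bounds with this leading term were not previously known without a simulator, even with unlimited computation.

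Like Wei, we bound pseudo-regret. With the oracle alone, our worst-case bound reaches the minimax rate once $T\ge d^3$. Appendix A discusses further related work and credits the techniques we borrow.

## 2 Notation and Setting

**Notation.** Write $\|x\|_M=\sqrt{x^\top Mx}$. Two matrices *agree within a factor $s$* if $M/s\preceq M'\preceq sM$. The symbol $\lesssim$ hides a universal constant.

**Setting.** Let $\mathcal D$ be an unknown distribution over nonempty compact subsets of the Euclidean unit ball. A measurable oracle returns $x_{\mathcal A}(\Theta)\in\arg\max_{a\in\mathcal A}\langle a,\Theta\rangle$. For a known $B\ge1$, which enters our bounds only logarithmically, let
$$\Omega=\Big\{\theta:\ \|\theta\|_2\le B,\ \ \max_{a\in\mathcal A}|\langle a,\theta\rangle|\le1\text{ for }\mathcal D\text{-almost every }\mathcal A\Big\}.$$
In round $t$, the adversary chooses $\theta_t\in\Omega$ and a feedback rule. The rule assigns to each pair $(\mathcal A,a)$ a law on $[-1,1]$ with mean $\langle a,\theta_t\rangle$. Then $\mathcal A_t\sim\mathcal D$ is drawn independently. The learner plays $a_t\in\mathcal A_t$ and observes a sample $y_t$ from the assigned law.

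The expectation $\mathbb E_t$ conditions on everything before $\mathcal A_t$ is drawn. For a fixed policy $\pi$ with $\pi(\mathcal A)\in\mathrm{conv}(\mathcal A)$, define
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle\pi(\mathcal A_t)-a_t,\theta_t\rangle,\qquad Q_T=\mathbb E\min_{\bar\theta\in\Omega}\sum_{t=1}^T\big(y_t-\langle a_t,\bar\theta\rangle\big)^2.$$
Taking $\bar\theta=0$ shows that $Q_T\le T$. We treat two models together.

- **(S)** The learner can draw fresh sets from $\mathcal D$, and the adversary may depend on the entire past. This includes a fixed action set.
- **(N)** There is no simulator, and the adversary's choices are fixed in advance. The learner may query the oracles of past sets, as in van Erven et al. (2025).

**Phases.** For $N=1,2,4,\dots$, rounds $N,\dots,2N-1$ form a *phase*, and the algorithm restarts in each phase. The horizon may cut the last phase short.

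A phase reads at most $N/2$ *spare* sets, each once. In (S) they are fresh draws. In (N) they are the action sets of the preceding phase, read in order. In both models, the unread spare sets are i.i.d. and independent of all that has happened in the current phase.

Until Theorem 10 we study one phase, with parameters
$$\begin{gathered}L=\lceil C_0\log(2dBN)\rceil,\qquad \kappa=\frac c{\sqrt L},\qquad K=\Big\lceil\frac{4dL}{\kappa^2}\Big\rceil,\qquad D=\frac N{C_2dL^4},\qquad \Lambda=\frac DR,\\ n=\lceil C_1DL\rceil,\qquad \ell=\Big\lceil\frac N{dL^2}\Big\rceil,\qquad \epsilon=(BN)^{-2},\qquad \epsilon'=\epsilon/\Lambda^2.\end{gathered}\tag{1}$$
Here $R\in\{1,4\sqrt d\}$ is the radius in Theorem 2 below. We choose the universal constant $c\le1$ small, and then $C_1,C_2,C_3,C_0$ large, in that order.

If $\Lambda<dL$, then $N<C_2Rd^2L^5$, and the learner plays arbitrarily during the phase. We therefore assume $\Lambda\ge dL$.

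We write $\mathrm{poly}$ for a quantity bounded by $(BN)^{O(1)}$, with an exponent independent of $C_0$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-L}$. Since $C_0$ is chosen last, every $\mathrm{poly}$ that appears below is at most $e^{L/2}$.

### 2.1 Action Set Normalization

Exploring all contexts at the same rate would be too expensive, because rare contexts need a high rate. We use a rule that looks at the context first.

**Assumption 1 (Exploration rule).** *The learner has a matrix $\epsilon I\preceq V\preceq2dL\,I$ and a randomized rule that makes at most one oracle call. Given $\mathcal A\sim\mathcal D$, the rule either passes or proposes $b\in\mathcal A$ and $\alpha\in(0,1]$ with $\|\alpha b\|_{V^{-1}}\le1$. With $X=\mathbb E[\mathbf 1\{\text{propose}\}\alpha^2bb^\top]$,*
$$V\preceq2\epsilon I+4\Lambda X,\qquad\Pr(\text{propose})\le\frac{3dL}\Lambda,\qquad\Pr\Big(\max_{a\in\mathcal A}\|a\|_{V^{-1}}>R\Big)\le\frac{36dL}\Lambda.$$

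**Theorem 2 (Normalization).**

1. *From at most $Kn$ spare sets, with one oracle call each, one can construct $V$ and a rule that satisfy Assumption 1 with $R=4\sqrt d$, except with negligible probability.*
2. *Suppose $\mathcal A$ is fixed and we are given a distribution on $\mathcal A$ whose second moment $M$ satisfies $\max_{a\in\mathcal A}\|a\|_{M^{-1}}^2\le d$. Then Assumption 1 can be met with $R=1$.*

The proof is in Appendix C. From here on we condition on a rule that satisfies Assumption 1.

## 3 Rare Updates: Motivation and Central Ideas

This section is informal and ignores logarithmic factors.

### 3.1 Obstacles to Updating in Every Round

Wei's algorithm plays $x_{\mathcal A}(W)$ with $W\sim\mathcal N(\widehat\Theta,\Sigma)$. After forming a reward estimate $v$, it adds $v$ to $\widehat\Theta$ and $vv^\top$ to $\Sigma$. Each update changes the action covariance $M$, whose inverse must be estimated again from about $\sqrt T$ samples. Without a simulator, only one new action set arrives per round.

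A second obstacle is that stability is measured by $v^\top Mv$. A rarely played action with a large loss contributes a constant to the mean of this quantity. The mean therefore stays large even when the learner's own loss is small.

### 3.2 Cancelling the Stability Term

Let $b^+,b^-$ be two independent perturbed leaders for the same set, and put $z=(b^+-b^-)/2$. We show that an update $v$ that is small relative to $\Sigma$ costs at most $\frac12\mathbb E|\langle z,v\rangle|$.

The learner can earn this amount back without moving the leader. Playing $b^\pm$ with probabilities $(1\pm\tau)/2$ adds $\tau\langle z,\theta_t\rangle$ to the mean reward. If the reward vectors of an interval sum to $v$, the best *tilt* $\tau(z)\in[-\frac12,\frac12]$ earns exactly $\frac12\mathbb E|\langle z,v\rangle|$. Learning it is a one-dimensional problem for each $z$.

We can therefore freeze the leader until the accumulated estimate becomes comparable to the perturbation. Each update then increases $\det\Sigma$ noticeably, so about $d$ updates suffice, and each can use about $T/d$ fresh samples.

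The remaining error is measured in an $L_1$ norm, which suggests weighting the estimator by $\ell_1$ Lewis weights. An interval whose squared residuals sum to $q$ then costs $\sqrt{dq}$. With $d$ intervals and $q\approx Q_T/d$, the total is $d\sqrt{Q_T}$.

## 4 Algorithm Overview

A phase consists of at most $K$ *epochs*. Epoch $k$ has a fixed Gaussian $\mathcal N(\widehat\Theta_k,\Sigma_k)$ and uses two procedures.

**Query$(\mathcal A)$.** Run the exploration rule. If it proposes $(b,\alpha)$, the *feature* is $z=\alpha b$. Otherwise, draw $W^+,W^-$ independently from the Gaussian and set
$$b^\pm=x_{\mathcal A}(W^\pm),\qquad\alpha=\mathbf 1\big\{\|b^+\|_{V^{-1}},\|b^-\|_{V^{-1}}\le R\big\},\qquad z=\alpha\,\frac{b^+-b^-}2.$$
In both cases $\|z\|_2\le1$ and $\|z\|_{V^{-1}}\le R$. We write $\mathbb E_z$ for expectation over an independent query of $\mathcal A\sim\mathcal D$. A *batch* consists of queries of $n$ new spare sets. Each occurrence of $\widehat{\mathbb E}$ is an average over a new batch.

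**Calibrate.** Compute $\widehat\Gamma=\widehat{\mathbb E}[zz^\top]+(R^2/D)V$. For $Y\succ0$ define
$$\omega_Y(z)=1\big/\max\big\{1,\ \|z\|_{Y^{-1}},\ \|z\|^2_{\widehat\Gamma^{-1}}\big\}.$$
Starting from $Y_0=V/(16\Lambda^2)$, iterate $Y_{j+1}=\epsilon'I+\widehat{\mathbb E}[\omega_{Y_j}(z)zz^\top]$ for $L$ steps. Return $\omega=\omega_{Y_L}$ and $H=\widehat U_0^{-1}$, where $\widehat U_0=\epsilon'I+\widehat{\mathbb E}[\omega(z)zz^\top]$.

---

**Algorithm 1: FTPL with tilting (one phase)**

Set $\widehat\Theta_1=0$, $\Sigma_1=(15dL/\kappa^2)V^{-1}$ and $\bar V=V+B^{-2}I$. The predictor $m_t$ starts at $0$. For $k=1,\dots,K$, while rounds remain:

1. **Calibrate** to obtain $\omega$ and $H$. Set $q_k=R^2dL^3+\frac1{dL}\sum r_t^2$, summing over the earlier rounds of the phase.

2. **Inflate.** If some $v$ has $\|v\|_{\Sigma_k^{-1}}=\kappa$ and $\|v\|_{H^{-1}}\le C_3L\sqrt{q_k}$, set $v_k=v$ and $\iota_k=0$, and go to step 5.

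3. **Play.** Set $\iota_k=1$, $\widehat v=0$ and $\eta=\sqrt{d/q_k}$. In each round $t$:
   - Run Query$(\mathcal A_t)$ to obtain $z_t$ and $\alpha_t$.
   - If the rule proposed $b$, play $a_t=b$ and set $\chi_t=1$.
   - Otherwise, draw a sign $s_t$ with mean $\tau_t(z_t)$, where $\tau_t(z)=\mathrm{clip}_{[-1/2,1/2]}\big(\eta\,\omega(z)\langle z,\widehat v+m_t\rangle\big)$. Play $a_t=b^{s_t}$ and set $\chi_t=s_t/(1+s_t\tau_t(z_t))$.
   - Set $r_t=\alpha_t(y_t-\langle a_t,m_t\rangle)$, $\ \psi_t=\omega(z_t)z_t\chi_tr_t$ and $\widehat\theta_t=m_t+H\psi_t$. Add $\widehat\theta_t$ to $\widehat v$.
   - Let $m_{t+1}$ be the radial projection of $m_t+R^{-2}r_t\alpha_t\bar V^{-1}a_t$ onto $\{\|m\|_{\bar V}^2\le15dL\}$.

   Stop as soon as $\|\widehat v\|_{\Sigma_k^{-1}}\ge2\kappa$, or the epoch's sum of $r_t^2$ reaches $q_k$, or the epoch has $\ell$ rounds, or the phase ends.

4. **Refine.** With sums over the epoch, set $\psi=\sum_t\psi_t$ and $\xi_0=H\psi$. For $i=1,\dots,L$, compute
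$$\widehat U_i=\epsilon'I+\widehat{\mathbb E}[\omega(z)zz^\top],\qquad\xi_i=\xi_{i-1}+H(\psi-\widehat U_i\xi_{i-1}).$$
Set $v_k=\sum_tm_t+\xi_L$.

5. **Update.** Set $\widehat\Theta_{k+1}=\widehat\Theta_k+\iota_kv_k$ and $\Sigma_{k+1}=\Sigma_k+v_kv_k^\top$.

If rounds remain after $K$ epochs, play arbitrarily.

---

Including normalization, the phase reads at most $K(2L+3)n$ spare sets. This is at most $N/2$ when $C_2$ is large.

Let $\mathcal T_k$ be the set of rounds in epoch $k$, which is empty if the epoch inflates. Let $\widehat v_k$ be the final value of $\widehat v$, and put $\delta_t=\theta_t-m_t$. Within an epoch, define the population matrices
$$U=\epsilon'I+\mathbb E_z[\omega(z)zz^\top],\qquad\Gamma=\mathbb E_z[zz^\top]+(R^2/D)V.$$
The next two lemmas are proved in Appendix D.

**Lemma 3 (Calibration).** *Given the past, except with negligible probability, the following hold for all features $z$:*
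$$\omega(z)\|z\|_{U^{-1}}\le3,\quad\ \omega(z)\|z\|_{\Gamma^{-1}}^2\le2,\quad\ \mathbb E_z\frac1{\omega(z)}\le19d,\quad\ U\succeq\frac V{32\Lambda^2},\quad\ \Gamma\preceq64DU.\tag{2}$$
*Given (2), each batch estimate $\widehat U_i$ satisfies, except with negligible probability,*
$$\|(\widehat U_i-U)x\|_{U^{-1}}\le\frac{\|x\|_\Gamma}{64\sqrt D}\le\frac{\|x\|_U}8\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$

We call an epoch *calibrated* if (2) holds and $\widehat U_0$ satisfies (3). In that case $H^{-1}$ and $U$ agree within a factor $8/7$.

**Lemma 4 (Predictor).** *We always have $\|\delta_t\|_{\bar V}^2\le60dL$ and $|r_t|\le5R\sqrt{dL}$. Moreover,*
$$\sum_tr_t^2\le4\widehat Q+30R^2dL,\qquad\text{where }\ \widehat Q=\min_{\bar\theta\in\Omega}\sum_{t\text{ in the phase}}(y_t-\langle a_t,\bar\theta\rangle)^2.$$

Averaging over the sign and the feedback shows that $\chi_tr_t$ has conditional mean $\langle z_t,\delta_t\rangle$, given the past and the query. Since $|\chi_t|\le2$, every round of a calibrated epoch satisfies
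$$\mathbb E_t\psi_t=(U-\epsilon'I)\delta_t,\qquad\|\psi_t\|_{U^{-1}}\le6|r_t|,\qquad\mathbb E_z\langle z,\delta_t\rangle^2\le4\,\mathbb E_tr_t^2.\tag{4}$$
Also, $\epsilon'I\preceq U$ and $\epsilon'I\preceq V/\Lambda^2\preceq\Gamma/D$. Hence
$$\|\epsilon'x\|_{U^{-1}}\le\sqrt{\epsilon'}\,\|x\|_2\le\|x\|_\Gamma/\sqrt D.\tag{5}$$

## 5 Regret Decomposition

Call a query *regular* if the exploration rule passes and $\max_{a\in\mathcal A}\|a\|_{V^{-1}}\le R$. This event does not depend on $W^\pm$, and it implies $\alpha=1$. It fails with probability at most $\gamma=39dL/\Lambda$. Write $\mathbf 1_{\rm reg}$ for its indicator, and define
$$u=\mathbb E_z[\mathbf 1_{\rm reg}\pi(\mathcal A)],\qquad\mu_k=\mathbb E_z[\mathbf 1_{\rm reg}b^+],\qquad\nu_t=\mathbb E_z[\mathbf 1_{\rm reg}\tau_t(z)z],\qquad|x|_k=\mathbb E_z\big[\mathbf 1_{\rm reg}|\langle z,x\rangle|\big].$$
The vector $u$ is the same in all epochs. In a calibrated epoch, Cauchy–Schwarz and (2) give
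$$2|\langle\nu_t,x\rangle|\le|x|_k\le\sqrt{19d}\,\|x\|_U.\tag{6}$$

After a regular query, the mean action is $(b^++b^-)/2+\tau_t(z_t)z_t$. So for $t\in\mathcal T_k$,
$$\mathbb E_t\langle\pi(\mathcal A_t)-a_t,\theta_t\rangle\le\langle u-\mu_k-\nu_t,\theta_t\rangle+2\gamma.\tag{7}$$
With all sums over $t\in\mathcal T_k$, we split
$$\sum_t\langle u-\mu_k-\nu_t,\theta_t\rangle=\mathsf{Lead}_k+\mathsf{Tilt}_k+\mathsf{Bias}_k,\tag{8}$$
where
$$\begin{aligned}\mathsf{Lead}_k&=\iota_k\langle u-\mu_k,v_k\rangle-\tfrac12|v_k|_k,\\ \mathsf{Tilt}_k&=\tfrac12|v_k|_k-\sum_t\langle\nu_t,\widehat\theta_t\rangle+\sum_t\langle\nu_t,\mathbb E_t\widehat\theta_t-\theta_t\rangle,\\ \mathsf{Bias}_k&=\Big\langle u-\mu_k,\sum_t\theta_t-\iota_kv_k\Big\rangle+\sum_t\langle\nu_t,\widehat\theta_t-\mathbb E_t\widehat\theta_t\rangle.\end{aligned}$$

## 6 Stability Analysis

The proofs for this section are in Appendix E.

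### 6.1 Bounding $\mathsf{Lead}_k$

Define the potential
$$\Psi(\Theta,\Sigma)=\mathbb E_{W\sim\mathcal N(\Theta,\Sigma)}h(W),\qquad h(x)=\mathbb E_z\Big[\mathbf 1_{\rm reg}\max_{a\in\mathcal A}\langle a,x\rangle\Big].$$

**Theorem 5 ($L_1$ stability).** *If $\|v\|_{\Sigma_k^{-1}}\le5\kappa$ and $\iota\in\{0,1\}$, then*
$$\Psi(\widehat\Theta_k+\iota v,\Sigma_k+vv^\top)-\Psi(\widehat\Theta_k,\Sigma_k)\le\iota\langle\mu_k,v\rangle+\tfrac12|v|_k+2e^{-L}\|v\|_2.$$

The inflation step ensures that the updates meet this hypothesis.

**Lemma 6 (Size of an update).** *In a calibrated playing epoch, except with negligible probability,*
$$\sum_{t\in\mathcal T_k}\|\delta_t\|_\Gamma\lesssim L\sqrt{Dq_k},\qquad\|v_k-\widehat v_k\|_U\lesssim L\sqrt{q_k},\tag{9}$$
*with constants independent of $C_3$. On this event, $\|v_k-\widehat v_k\|_{\Sigma_k^{-1}}\le\kappa$ and $\|v_k\|_{\Sigma_k^{-1}}\le5\kappa$.*

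Let $\mathcal E$ be the event that every epoch is calibrated and every playing epoch satisfies (9). There are at most $K$ epochs, so $\Pr(\mathcal E^c)$ is negligible.

**Corollary 7.** *On $\mathcal E$, the epochs cover the whole phase, and $\sum_k\mathsf{Lead}_k\lesssim RdL$.*

### 6.2 Bounding $\mathsf{Tilt}_k$

The tilt recovers the term $\frac12|v_k|_k$, up to an error controlled by the residuals.

**Theorem 8.** *On $\mathcal E$, every epoch satisfies $\mathsf{Tilt}_k\lesssim L\sqrt{dq_k}$.*

## 7 Bias Analysis and Final Regret Bounds

### 7.1 Refinement

The plug-in estimate $\widehat v_k$ is accurate enough for the tilt, which involves only actions that the learner already samples. The comparator can lie in poorly sampled directions, where even a small bias is costly. Step 4 removes this bias using batches drawn after the epoch's rounds.

**Theorem 9.** *Set $\mathsf{Bias}_k=0$ for epochs that are not run or not calibrated. Then*
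$$\mathbb E\sum_k\mathsf{Bias}_k\lesssim R\sqrt{dL},\qquad\mathbb E\Big(\sum_k\mathsf{Bias}_k\Big)^2\le\mathrm{poly}.$$

The proof is in Appendix F.

### 7.2 Final Regret Bounds

**Theorem 10.** *Let $L_T=\log(2dBT)$. In model (S) or (N), running Algorithm 1 in each phase gives, for every $T$ and every policy $\pi$,*
$$\mathrm{Reg}_T(\pi)\lesssim dL_T^3\sqrt{Q_T}+Rd^2L_T^6.$$
*Here $R=4\sqrt d$ with the oracle alone, and $R=1$ for a fixed set with an optimal design. The algorithm does not need to know $T$ or $Q_T$. In total, it makes at most $6T$ oracle calls and uses $\widetilde O(d^2T)$ arithmetic operations.*

**Corollary 11.**

1. *(First order.) Suppose $y_t\in[-1,0]$, and let $L^\star=-\mathbb E\sum_t\langle\pi(\mathcal A_t),\theta_t\rangle$. Then $\mathrm{Reg}_T(\pi)=\widetilde O(d\sqrt{L^\star}+Rd^2)$.*
2. *(Second order.) Let $\|x\|_*=\operatorname{ess\,sup}_{\mathcal A}\max_{a\in\mathcal A}|\langle a,x\rangle|$, and let $\sigma_t^2$ be the variance of the law from which $y_t$ is drawn. For every $\bar\theta\in\Omega$,*
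$$\mathrm{Reg}_T(\pi)=\widetilde O\Big(d\sqrt{\textstyle\mathbb E\sum_t\big(\|\theta_t-\bar\theta\|_*^2+\sigma_t^2\big)}+Rd^2\Big).$$
3. *(Fixed sets.) These bounds hold for the affine rewards and adaptive adversary of Wei (2026), after the one-time normalization used there. In particular, the regret is $\widetilde O(\min\{d\sqrt T+d^{5/2},\,d^{5/4}\sqrt T\})$ with the oracle alone, and $\widetilde O(d\sqrt T)$ with an optimal design.*

The proofs are in Appendices G and H.

## 8 Open Problems

We do not know whether the additive $d^{5/2}$ can be reduced to $d^2$ with the oracle alone. Model (N) uses obliviousness to keep the spare sets independent of the rewards, and it would be useful to remove this assumption. Our oracle calls on stored sets are concentrated at epoch boundaries, and one would like the same regret while querying only the current set. Finally, we have not addressed high-probability bounds, best-of-both-worlds bounds or non-Gaussian perturbations.

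## AI Disclosure

The results and the text were produced by Claude, an AI system.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- J. Abernethy, C. Lee, A. Sinha, A. Tewari (2014). Online linear optimization via smoothing. COLT.
- K. Banihashem, M. Hajiaghayi (2026). Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
- N. Cesa-Bianchi, P. Long, M. Warmuth (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks.
- M. Cohen, R. Peng (2015). $\ell_p$ row sampling by Lewis weights. STOC.
- V. Dani, T. Hayes, S. Kakade (2008). The price of bandit information for online optimization. NeurIPS 20.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei (2025). An improved algorithm for adversarial linear contextual bandits via reduction. arXiv:2508.11931, version of June 2026.
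- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- S. Ito, S. Hirahara, T. Soma, Y. Yoshida (2020). Tight first- and second-order regret bounds for adversarial linear bandits. NeurIPS.
- D. Lewis (1978). Finite dimensional subspaces of $L_p$. Studia Math.
- H. Liu, C.-Y. Wei, J. Zimmert (2023). Bypassing the simulator: near-optimal adversarial linear contextual bandits. arXiv:2309.00814.
- G. Neu, J. Olkhovskaya (2020). Efficient and robust algorithms for adversarial linear contextual bandits. COLT.
- J. Olkhovskaya, J. Mayo, T. van Erven, G. Neu, C.-Y. Wei (2023). First- and second-order bounds for adversarial linear contextual bandits. NeurIPS.
- A. Rakhlin, K. Sridharan (2013). Online learning with predictable sequences. COLT.
- Y. Ruan, J. Yang, Y. Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. STOC.
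- J. Schneider, J. Zimmert (2023). Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS; arXiv:2401.01857.
- J. Tropp (2011). Freedman's inequality for matrix martingales. Electron. Commun. Probab.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- C.-Y. Wei (2026). Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.

## Appendix A. Other Related Work

**Neighboring models.** Olkhovskaya et al. (2023) prove first- and second-order bounds for log-concave contexts. Gopalan (2026) obtains $d\sqrt T$ regret with one oracle call per round for stochastic rewards. Banihashem and Hajiaghayi (2026) treat general policy classes, with sample access to contexts and regret polynomial in the number of actions.

**The leader and its updates.** The adaptive Gaussian perturbation and the use of paired actions come from Wei (2026). The smoothed potential follows Abernethy et al. (2014), and averaging over an independent context follows Neu and Olkhovskaya (2020). Schneider and Zimmert (2023) freeze policies over epochs to handle an unknown context distribution. Counting updates by determinant growth is familiar from Abbasi-Yadkori et al. (2011), and our exploration rule is in the spirit of the distributional designs of Ruan et al. (2021).

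**The estimator.** Liu et al. (2023) and van Erven et al. (2025) reuse past contexts. Our weights modify those of Lewis (1978), and we compute them with the contraction of Cohen and Peng (2015). Step 4 is a preconditioned batch form of matrix geometric resampling (Neu and Olkhovskaya, 2020). Optimistic updates with a learned predictor follow Rakhlin and Sridharan (2013) and Ito et al. (2020). Lemma 4 uses the argument of Cesa-Bianchi et al. (1996).

## Appendix B. Concentration Bounds

Each statement below fails with probability at most $2de^{-L}$.

**(B1)** (Tropp, 2012, Theorem 1.6.) Let $\bar S$ be the average of $n$ independent copies of a $d\times d$ random matrix $S$. If $\|S\|_{\rm op}\le b$ and $\mathbb ESS^\top,\mathbb ES^\top S\preceq s^2I$, then $\|\bar S-\mathbb ES\|_{\rm op}\lesssim s\sqrt{L/n}+bL/n$.

**(B2)** If $G\succ0$, $0\preceq S\preceq64D\,G$ and $\mathbb ES\preceq G$, then $\pm(\bar S-\mathbb ES)\preceq G/2$. This is (B1) applied to $G^{-1/2}SG^{-1/2}$, with $b=s^2=64D$, $n$ as in (1), and $C_1$ large.

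**(B3)** (Tropp, 2011, Corollary 1.3.) Consider a martingale in $\mathbb R^d$ that starts at zero and has increments of norm at most $b$, and fix $s$. At all times when the conditional second moments of the increments sum to at most $s^2$, its norm is $\lesssim s\sqrt L+bL$.

**(B4)** For an adapted sequence $X_t\in[0,b]$, all partial sums satisfy $\sum\mathbb E_tX_t\le2\sum X_t+2bL$. Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\big(\sum(\frac12\mathbb E_tX_t-X_t)/b\big)$ is a supermartingale, and the maximal inequality applies.

## Appendix C. Action Set Normalization

**Proof of Theorem 2.** For part 2, take $V=\epsilon I+dM$. With probability $d/\Lambda$, propose a draw from the design with $\alpha=1$. Then $\Lambda X=dM$ and $\|a\|_{V^{-1}}\le1$ on $\mathcal A$, so Assumption 1 holds.

*Construction for part 1.* Start with $V_0=\epsilon I$. A *$j$-probe* of $\mathcal A$ draws $g\sim\mathcal N(0,I)$ and computes $b=x_{\mathcal A}(V_j^{-1/2}g)$. The probe is *long* if $\|b\|_{V_j^{-1}}>1$. Put $\zeta=b/\|b\|_{V_j^{-1}}$ for a long probe, and $\zeta=0$ otherwise.

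Let $p_j=\Pr(\text{long})$ and $X_j=\mathbb E\zeta\zeta^\top$. Let $\widehat p_j$ and $\widehat X_j$ be their averages over $n$ new spare sets. If $\widehat p_j\le dL/\Lambda$, stop with $J=j$ and $V=V_J$. Otherwise set
$$V_{j+1}=V_j+\widehat X_j/\widehat p_j,\qquad w_j=\frac1{\Lambda\widehat p_j}<\frac1{dL}.$$

Since $\mathrm{tr}(V_j^{-1}\widehat X_j)=\widehat p_j$, each step at least doubles the determinant. Since $\|\zeta\|_2\le1$, we have $V_j\preceq(1+j)I$. Reaching $j=dL$ would force $2^L\le(1+dL)/\epsilon=\mathrm{poly}$, which is false. Thus $J<dL\le K$, $\ V\preceq2dL\,I$ and $\sum_{j<J}w_j\le1$.

The rule picks $j<J$ with probability $w_j$ and makes a $j$-probe. If the probe is long, it proposes $b$ with $\alpha=1/\|b\|_{V_j^{-1}}$. In all other cases it passes. Since $V\succeq V_j$, a proposal has $\|\alpha b\|_{V^{-1}}\le1$. Also $X=\sum_{j<J}w_jX_j$.

*Guarantees.* Apply (B2) to $\zeta\zeta^\top\preceq V_j$ with $G=X_j+V_j/\Lambda$, and to the indicator of a long probe with $G=p_j+1/\Lambda$. Both uses are valid because $\Lambda\le D$. Except with negligible probability, every $j\le J$ satisfies
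$$\widehat X_j\preceq2X_j+\frac{V_j}{2\Lambda},\qquad p_j\le2\widehat p_j+\frac1\Lambda.$$
Therefore
$$V=\epsilon I+\Lambda\sum_{j<J}w_j\widehat X_j\preceq\epsilon I+2\Lambda X+\frac V2,\qquad\Pr(\text{propose})=\sum_{j<J}w_jp_j\le\frac{3dL}\Lambda.$$
These give the first two inequalities of Assumption 1.

For the third, suppose $\mathcal A$ contains $a$ with $\|a\|_{V^{-1}}>4\sqrt d$. With probability at least $0.158-1/16>1/12$ over $g$, we have $\langle a,V^{-1/2}g\rangle>4\sqrt d\ge\|g\|_2$. On that event the $J$-probe is long, because $\|b\|_{V^{-1}}\|g\|_2\ge\langle b,V^{-1/2}g\rangle>\|g\|_2$. Such sets therefore have probability at most $12p_J\le36dL/\Lambda$. ∎

## Appendix D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We have $zz^\top\preceq R^2V\preceq D\Gamma$. By (B2), $\widehat\Gamma$ and $\Gamma$ agree within a factor $2$. The ridge term in $\widehat\Gamma$ gives $\|z\|_{\widehat\Gamma^{-1}}^2\le D$ for all features, and $\|z\|_{\widehat\Gamma^{-1}}^2\le D/R^2\le\Lambda$ for proposed ones.

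*Population iteration.* Let $F(Y)=\epsilon'I+\mathbb E_z[\omega_Y(z)zz^\top]$. This map is monotone, satisfies $F(Y)\preceq2I$, and satisfies $F(sY)\preceq\sqrt s\,F(Y)$ for $s\ge1$. A proposed feature has $\omega_{Y_0}(z)\ge1/(4\Lambda)$, so Assumption 1 gives
$$F(Y_0)\succeq\frac{16\epsilon I+4\Lambda X}{16\Lambda^2}\succeq Y_0.$$
Thus the iterates $Y_j^*=F^j(Y_0)$ increase. Starting from $Y_1^*\preceq e^LY_0$, induction gives $Y_{j+1}^*\preceq e^{L/2^j}Y_j^*$. In particular, $Y_{L+1}^*\preceq2Y_L^*$.

*Empirical iteration.* We show by induction that $Y_j$ and $Y_j^*$ agree within a factor $4$. If they do, then $F(Y_j)$ and $Y_{j+1}^*$ agree within a factor $2$. Hence
$$F(Y_j)\succeq Y_j/8,\qquad\|z\|_{Y_j^{-1}}\le2\|z\|_{Y_0^{-1}}\le8D.$$
It follows that $\omega_{Y_j}(z)zz^\top\preceq\|z\|_{Y_j^{-1}}Y_j\preceq64D\,F(Y_j)$. By (B2), $Y_{j+1}$ and $F(Y_j)$ agree within a factor $2$. This completes the induction.

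*Proof of (2).* Since $U=F(Y_L)$, we now have $Y_L/8\preceq U\preceq16Y_L$ and $U\succeq Y_0/2$. These give the first and fourth inequalities. The second follows from $\widehat\Gamma\preceq2\Gamma$. For the third, the definition of $\omega$ gives
$$1/\omega(z)\le1+\omega(z)\|z\|_{Y_L^{-1}}^2+\|z\|_{\widehat\Gamma^{-1}}^2,$$
and the right side has mean at most $1+16d+2d$. Finally, $1/\omega\le8D$ gives $\mathbb E_zzz^\top\preceq8DU$, while $(R^2/D)V=DV/\Lambda^2\preceq32DU$. This proves the fifth.

*Proof of (3).* Put $S=\omega(z)U^{-1/2}zz^\top\Gamma^{-1/2}$. By (2),
$$\|S\|_{\rm op}\le3\sqrt D,\qquad\mathbb ES^\top S\preceq9\,\Gamma^{-1/2}\mathbb E_z[zz^\top]\Gamma^{-1/2}\preceq9I,$$
$$\mathbb ESS^\top\preceq2\,U^{-1/2}\mathbb E_z[\omega(z)zz^\top]U^{-1/2}\preceq2I.$$
For $C_1$ large, (B1) gives $\|U^{-1/2}(\widehat U_i-U)\Gamma^{-1/2}\|_{\rm op}\le1/(64\sqrt D)$. The second inequality in (3) follows from $\Gamma\preceq64DU$. ∎

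**Proof of Lemma 4.** For $\theta\in\Omega$, Assumption 1 gives $\|\theta\|_{\bar V}^2\le2\epsilon B^2+12dL+1\le15dL$. Also $\|\alpha_ta_t\|_{\bar V^{-1}}\le R$ in every round. The bounds on $\delta_t$ and $r_t$ follow.

Fix $\bar\theta\in\Omega$ and put $\bar r_t=\alpha_t(y_t-\langle a_t,\bar\theta\rangle)$. Then $\langle\alpha_ta_t,m_t-\bar\theta\rangle=\bar r_t-r_t$. The radial projection is the $\bar V$-projection onto a ball that contains $\bar\theta$, so
$$R^2\big(\|m_{t+1}-\bar\theta\|_{\bar V}^2-\|m_t-\bar\theta\|_{\bar V}^2\big)\le2r_t(\bar r_t-r_t)+r_t^2\le2\bar r_t^2-\tfrac12r_t^2.$$
Sum over $t$, and use $\alpha_t\le1$ and $\|\bar\theta\|_{\bar V}^2\le15dL$. ∎

## Appendix E. Proofs for the Stability Analysis

### E.1 Proof of Theorem 5

Assume $v\ne0$ and put $\lambda=\|v\|_{\Sigma_k^{-1}}\le5c/\sqrt L$. Let $\varphi(s)=\Psi(\widehat\Theta_k+sv,\Sigma_k)$ and $\zeta\sim\mathcal N(\iota,1)$. The updated potential equals $\mathbb E\varphi(\zeta)$.

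The variable $g=v^\top\Sigma_k^{-1}(W^+-\widehat\Theta_k)/\lambda$ is standard normal. Shifting the mean of $W^+$ by $sv$ multiplies its density by $\rho_s(g)=\exp(s\lambda g-s^2\lambda^2/2)$. A support function is Lipschitz, and its gradient is the oracle's answer almost everywhere. Hence
$$\varphi'(s)=\mathbb E_z[\mathbf 1_{\rm reg}\langle b^+,v\rangle\rho_s(g)],\qquad\varphi'(0)=\langle\mu_k,v\rangle.$$
The variable $\rho_s(g)-1$ has mean zero and is independent of $\mathbf 1_{\rm reg}b^-$. We may therefore subtract $b^-$ from $b^+$, which gives
$$\varphi'(s)-\varphi'(0)=2\,\mathbb E_z[\mathbf 1_{\rm reg}\langle z,v\rangle(\rho_s(g)-1)].$$
Integrating in $s$, we obtain
$$\mathbb E\varphi(\zeta)-\varphi(0)-\iota\langle\mu_k,v\rangle=2\,\mathbb E_z[\mathbf 1_{\rm reg}\langle z,v\rangle G(g)],\qquad G(g)=\mathbb E_\zeta\int_0^\zeta(\rho_s(g)-1)\,ds.$$

For small enough $c$ and $|g|\le2\sqrt L$,
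$$|G(g)|\le\mathbb E\big[|\zeta|\big(e^{10c|\zeta|+13c^2\zeta^2}-1\big)\big]\le\tfrac14.$$
This range of $g$ therefore contributes at most $\frac12|v|_k$.

Since $\mathbb E(\rho_s(g)-1)^2=e^{s^2\lambda^2}-1$, we also have $\mathbb EG(g)^2\le\mathbb E[\zeta^2(e^{25c^2\zeta^2}-1)]\le1$ for small $c$. The range $|g|>2\sqrt L$ has probability at most $e^{-2L}$. By Cauchy–Schwarz, it contributes at most $2e^{-L}\|v\|_2$. ∎

### E.2 Proof of Lemma 6

All sums run over $\mathcal T_k$. Put $r_{\max}=5R\sqrt{dL}$, so that $r_{\max}^2L\lesssim q_k$. The stopping rule gives
$$\sum_tr_t^2\le q_k+r_{\max}^2\lesssim q_k.\tag{10}$$
By (B4), also $\sum_t\mathbb E_tr_t^2\lesssim q_k$. Using (4), Lemma 4 and $\ell\lesssim DL^2$,
$$\sum_t\|\delta_t\|_\Gamma^2\le4\sum_t\mathbb E_tr_t^2+\ell\,\frac{R^2}D\,60dL\lesssim q_k.$$
Cauchy–Schwarz over at most $\ell$ rounds gives the first part of (9).

Let $Z=\sum_t(\psi_t-\mathbb E_t\psi_t)$. By (4) and (B3), $\|Z\|_{U^{-1}}\lesssim\sqrt{q_kL}+r_{\max}L\lesssim L\sqrt{q_k}$. The target of the refinement is $\xi^*=U^{-1}\psi$, and by (4),
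$$\xi^*=\sum_t\delta_t+U^{-1}\Big(Z-\epsilon'\sum_t\delta_t\Big).\tag{11}$$

Except with negligible probability, (3) holds for all $0\le i\le L$. Apply its first inequality to the first term of (11). Apply its second inequality, together with (5), to the other term. This gives
$$\|(\widehat U_i-U)\xi^*\|_{U^{-1}}\lesssim D^{-1/2}\sum_t\|\delta_t\|_\Gamma+\|Z\|_{U^{-1}}\lesssim L\sqrt{q_k}.$$
The refinement errors satisfy
$$\xi_0-\xi^*=H(U-\widehat U_0)\xi^*,\qquad\xi_i-\xi^*=(I-H\widehat U_i)(\xi_{i-1}-\xi^*)+H(U-\widehat U_i)\xi^*.\tag{12}$$
In the $U$-norm, $I-H\widehat U_i=H(\widehat U_0-\widehat U_i)$ has operator norm at most $2/7$. Hence $\|\xi_i-\xi^*\|_U\lesssim L\sqrt{q_k}$ for every $i$. Since $v_k-\widehat v_k=\xi_L-\xi_0$, the second part of (9) follows. No constant so far involves $C_3$.

Because the epoch did not inflate, every $x$ satisfies
$$\|x\|_{\Sigma_k^{-1}}\le\frac{\kappa\,\|x\|_{H^{-1}}}{C_3L\sqrt{q_k}}.$$
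For $C_3$ large, this gives $\|v_k-\widehat v_k\|_{\Sigma_k^{-1}}\le\kappa$ and, by (4), $\|H\psi_t\|_{\Sigma_k^{-1}}\le\kappa$. Also $\|m_t\|_{\Sigma_k^{-1}}\le\|m_t\|_{\Sigma_1^{-1}}\le\kappa$. Before the last round, $\widehat v$ has $\Sigma_k^{-1}$-norm below $2\kappa$. Thus $\|\widehat v_k\|_{\Sigma_k^{-1}}\le4\kappa$ and $\|v_k\|_{\Sigma_k^{-1}}\le5\kappa$. ∎

### E.3 Proof of Corollary 7

Lemma 4 gives $q_k\le\mathrm{poly}$. On $\mathcal E$ we also have $\|v_k\|_2\le\mathrm{poly}$. This follows from $U\succeq\epsilon'I$, using step 2 for an inflating epoch, and using (4), (9) and $\|m_t\|_2\le B\sqrt{15dL}$ for a playing epoch.

Since $\Sigma_1\succeq I$, the total growth of $\log\det\Sigma_k$ is at most $d\log(1+\sum_k\|v_k\|_2^2)\le dL/2$. We count epochs by how they end.

- An epoch that inflates, or that stops because $\|\widehat v\|_{\Sigma_k^{-1}}\ge2\kappa$, has $\|v_k\|_{\Sigma_k^{-1}}\ge\kappa$. It multiplies the determinant by at least $1+\kappa^2$. There are at most $dL/\kappa^2$ such epochs.
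- An epoch stopped by its residuals multiplies $q_k$ by at least $1+1/(dL)$. Since $1\le q_k\le e^{L/2}$, there are at most $dL^2$ such epochs.
- At most $dL^2$ epochs have $\ell$ rounds.

The total is at most $3dL/\kappa^2<K$. So some epoch reaches the end of the phase.

Finally, $h(x)\ge\langle u,x\rangle$ gives $\Psi(\Theta,\Sigma)\ge\langle u,\Theta\rangle$. Summing Theorem 5 over the epochs yields
$$\sum_k\mathsf{Lead}_k\le\Psi(0,\Sigma_1)+2e^{-L}\sum_k\|v_k\|_2\le R\sqrt{\mathrm{tr}(V\Sigma_1)}+1\lesssim RdL,$$
where we used $h(x)\le R\|x\|_V$. ∎

### E.4 Proof of Theorem 8

For an inflating epoch, $\mathsf{Tilt}_k=\frac12|v_k|_k$, and the claim follows from (6) and step 2.

For a playing epoch, fix a feature $z$ and put $\eta_z=\eta\,\omega(z)$. The function
$$f(x)=\max_{|\tau|\le1/2}\Big(\tau x-\frac{\tau^2}{2\eta_z}\Big)$$
is convex, and its derivative $\mathrm{clip}_{[-1/2,1/2]}(\eta_zx)$ is $\eta_z$-Lipschitz.

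Let $G_t$ be the value of $\langle z,\widehat v\rangle$ before round $t$, so that $\tau_t(z)=f'(G_t+\langle z,m_t\rangle)$. Applying smoothness at this point, and then convexity, gives
$$f(G_{t+1})\le f(G_t)+\tau_t(z)\langle z,\widehat\theta_t\rangle+\frac{\eta_z}2\langle z,H\psi_t\rangle^2.$$
Sum over the epoch, using $f(0)=0$ and $f(x)\ge|x|/2-1/(8\eta_z)$. Then multiply by $\mathbf 1_{\rm reg}$ and apply $\mathbb E_z$. By (2), (4) and (10),
$$\tfrac12|\widehat v_k|_k-\sum_t\langle\nu_t,\widehat\theta_t\rangle\le\frac{19d}{8\eta}+\frac\eta2\sum_t\|H\psi_t\|_U^2\lesssim\frac d\eta+\eta q_k=2\sqrt{dq_k}.$$
By (6) and (9), replacing $\widehat v_k$ with $v_k$ costs $O(L\sqrt{dq_k})$.

It remains to bound the last sum in $\mathsf{Tilt}_k$. By (4),
$$\mathbb E_t\widehat\theta_t-\theta_t=H(U-\widehat U_0)\delta_t-\epsilon'H\delta_t.$$
By (3) and (5), this vector has $U$-norm $O(\|\delta_t\|_\Gamma/\sqrt D)$. Inequality (3) holds for all vectors at once, so it applies even though $\delta_t$ may depend on $\widehat U_0$. Now (6) and (9) bound the sum by $O(L\sqrt{dq_k})$. ∎

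## Appendix F. Proof of Theorem 9

An inflating epoch has $\mathsf{Bias}_k=0$. Consider a calibrated playing epoch, and condition on the history through its calibration. This fixes $U$, $H$ and $\mu_k$. Since $\|u-\mu_k\|_{V^{-1}}\le2R$, (2) gives $\|u-\mu_k\|_{U^{-1}}\le12D$.

*Mean.* The epoch ends at a bounded stopping time. So $Z$ and the second sum in $\mathsf{Bias}_k$ have mean zero. By the identity (11),
$$v_k-\sum_t\theta_t=(\xi_L-\xi^*)+U^{-1}Z-\epsilon'U^{-1}\sum_t\delta_t.$$
Given the rounds of the epoch, the matrices $\widehat U_1,\dots,\widehat U_L$ are independent with mean $U$. By (12), the conditional mean of $\xi_L-\xi^*$ is $(I-HU)^L(\xi_0-\xi^*)$. Its $U$-norm is at most $7^{-L}\|\xi^*\|_U$. This is negligible, because $\|\xi^*\|_U\le6Nr_{\max}$.

By (5) and Lemma 4, each round contributes at most
$$12D\sqrt{\epsilon'}\,\|\delta_t\|_2\le\frac{12R}{BN}\cdot B\sqrt{60dL}$$
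through the last term. Summing over at most $N$ rounds and $K$ epochs proves the first claim.

*Second moment.* Let $\Delta_i=\|U^{-1/2}(\widehat U_i-U)U^{-1/2}\|_{\rm op}$ for $i\ge1$. It is always at most $\mathrm{poly}$, and it is at most $1/8$ except with negligible probability. So $(\mathbb E\Delta_i^2)^{1/2}\le1/4$.

Condition also on the rounds of the epoch, and put $e_i=(\mathbb E\|\xi_i-\xi^*\|_U^2)^{1/2}$. The batch $\widehat U_i$ is independent of $\xi_{i-1}$. Hence (12) and Minkowski's inequality give
$$e_0\le\tfrac17\|\xi^*\|_U,\qquad e_i\le\tfrac37e_{i-1}+\tfrac27\|\xi^*\|_U.$$
Thus $e_L\le\|\xi^*\|_U\le\mathrm{poly}$. Every other term of $\mathsf{Bias}_k$ is at most $\mathrm{poly}$ deterministically, by (4), (6) and Lemma 4. Summing over at most $K$ epochs proves the second claim. ∎

## Appendix G. Proofs of the Final Regret Bounds

**Proof of the regret bound in Theorem 10.** Consider one phase. If the horizon cuts it short, we complete the last epoch's update for the analysis only.

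If $\Lambda<dL$, the regret of the phase is at most $2N\lesssim Rd^2L^5$. Otherwise, failure of normalization or of $\mathcal E$ contributes at most $2N$ times a negligible probability, which is at most $1$.

On $\mathcal E$, we combine (7), (8), Corollary 7 and Theorem 8:
$$\sum_t\mathbb E_t\langle\pi(\mathcal A_t)-a_t,\theta_t\rangle\le2\gamma N+O(RdL)+O\Big(KL\max_k\sqrt{dq_k}\Big)+\sum_k\mathsf{Bias}_k.$$
By (1), $\gamma N\lesssim Rd^2L^5$ and $K\lesssim dL^2$. By Lemma 4, $q_k\lesssim R^2dL^3+\widehat Q/(dL)$. By Theorem 9 and Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_k\mathsf{Bias}_k\Big]\le O(R\sqrt{dL})+\sqrt{\mathrm{poly}\cdot\Pr(\mathcal E^c)}\lesssim R\sqrt{dL}.$$
The expected regret of the phase is therefore
$$O\Big(dL^{5/2}\sqrt{\mathbb E\widehat Q}+Rd^2L^5\Big).$$
There are $O(L_T)$ phases, each with $L\lesssim L_T$. Their values of $\mathbb E\widehat Q$ sum to at most $Q_T$. Cauchy–Schwarz over the phases completes the proof. ∎

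**Proof of Corollary 11.**

1. Taking $\bar\theta=0$ gives $Q_T\le\mathbb E\sum_t|y_t|=L^\star+\mathrm{Reg}_T(\pi)$. Solving the resulting quadratic inequality gives $\mathrm{Reg}_T(\pi)\lesssim dL_T^3\sqrt{L^\star}+Rd^2L_T^6$.

2. Given the past, $\mathcal A_t$ and $a_t$, the mean of $(y_t-\langle a_t,\bar\theta\rangle)^2$ is $\langle a_t,\theta_t-\bar\theta\rangle^2+\sigma_t^2$. Sum over $t$ and apply Theorem 10.

3. Wei (2026, Theorem 2) finds coordinates in which $\mathrm{conv}(\mathcal A)$ lies between the centered balls of radii $1/d$ and $4\sqrt d$. This takes $O(d^2\log(d+1))$ oracle calls and $O(d^4\log(d+1))$ operations. An affine reward $\langle a,\theta\rangle+\theta_0$ bounded by $1$ then has $\|\theta\|_2\le d$ and $|\theta_0|\le1$. The map $a\mapsto(a,1)/\sqrt{17d}$ gives an instance of model (S) in dimension $d+1$, with $B=6d^{3/2}$.

   With an optimal design, the same theorem gives coordinates in which $\|a\|_2\le1$ and the design has mean zero and covariance $I/d$. The lifted actions then satisfy the condition of Theorem 2(2) in dimension $d+1$.

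   The stated rates follow from $Q_T\le T$, the trivial bound $2T$, and $\min\{T,Rd^2\}\le d\sqrt{RT}$. ∎

## Appendix H. Computational Complexity

A query makes at most three oracle calls. There is at most one query per round. The phases read at most $\sum_NN/2\le T$ spare sets in total, with one query or probe each. This gives at most $6T$ oracle calls.

With the matrices factored, each query, round and rank-one accumulation takes $\widetilde O(d^2)$ operations. Each batch is followed by $O(d^3)$ operations of linear algebra. This covers step 2, which tests whether $\kappa^2H^{-1}-C_3^2L^2q_k\Sigma_k^{-1}$ is positive definite and returns a violating direction if it is not.

A phase has $O(dL^3)$ batches, so the linear algebra costs $O(d^4L^3)$. Algorithm 1 runs only when $N\ge C_2Rd^2L^5$, and this cost is then $O(d^2N)$. The total over all phases is $\widetilde O(d^2T)$, which completes the proof of Theorem 10. ∎
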